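# Few States, Many Cones: Minimax Limits for Light-Cone Forecasting of Spatio-Temporal Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Light-cone methods forecast a random field by sorting its local pasts into predictive states. For a time series on a finite alphabet, a bound on the number of states makes forecasting easy, however long the memory. We show that this fails in every positive number of space dimensions.

Consider stationary fields on $q$ letters, governed by a maximum-norm past cone with $K$ possible configurations, which have at most $m\ge2$ states even when both cones are infinite. For fixed $m$ dividing $q$, the minimax cumulative log-loss regret over $N$ sites has order $\min(N,K)$, up to an additive $O(q\log(N+1))$. It equals $(1+o(1))\min(N,K)\log m$ when $q\to\infty$, $N/K$ tends to $0$ or $\infty$, and the additive term is negligible. For a fixed cone, growing $q$, and two known state distributions that differ by a bias, exact recovery of the states needs order $K\log K/d_{\min}$ observations, where $d_{\min}$ is their divergence. We also construct binary fields with three states for which the cost of truncating the past decays arbitrarily slowly.

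## 1 Introduction

A spatio-temporal field gives a forecaster many observations, but each comes with a high-dimensional past. The LICORS method of Goerg and Shalizi (2012) reduces that past in two steps. It keeps only the past light cone of a site. It then merges cone configurations which give the same law to the future light cone, and calls the resulting classes predictive states. Their consistency theorem assumes, among other things, that every small neighborhood of cone configurations is sampled on the order of $\log N$ times or more.

This is a heavy demand. The number $K$ of neighborhoods is exponential in the size of the cone, while the number $m$ of states may be as small as two. For time series it is $m$ that matters: if the states summarize the whole future, regret is $O(mq\log(mN))$ whatever the memory. One might therefore hope that a better algorithm, perhaps using long future cones, could replace $K$ by $m$ for fields too.

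We prove that no algorithm can do so in the worst case. Our results concern stationary fields on $\mathbb Z^d\times\mathbb Z$, $d\ge1$, with maximum-norm cones.

1. On large alphabets, a forecaster given many more than $K$ observations still pays $\log m$ nats for almost every cone configuration. This is the price of learning an unstructured table. With far fewer than $K$ observations, it cannot appreciably beat a forecast that ignores the data (Theorem 4.1).
2. Even with two states whose distributions are known, exact recovery needs an average of order $\log K/d_{\min}$ samples per configuration. For a fixed cone this order is also sufficient (Theorem 4.2).
3. For time series with $m$ states, keeping only $h$ steps of the past costs at most $(\log m)/(h+1)$. For binary fields with three states, the cost can tend to zero arbitrarily slowly (Theorem 4.4).

All three results come from one construction. We let the update rule be arbitrary, apart from a balance condition at the two extreme corners of the cone. The cone of a later site always has a corner sticking out of the present cone, and that corner acts as a one-time pad. The present cone is then exactly independent of everything later, so a long future reveals nothing about how the rule is organized.

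Section 2 defines the forecasting problem and recalls the time-series bounds. Section 3 builds the fields, and Section 4 states the limits they imply. Section 5 discusses earlier work and what remains open. All proofs are in the Supplementary Material at the end.

## 2 Local Prediction with Few States

### 2.1 Cones and States

Sites are $v=(\mathbf r,t)\in\mathbb Z^d\times\mathbb Z$. Influence travels at speed one in the maximum norm. For $h\le\infty$, put
$$\Delta_h=\{(\mathbf u,-j):0\le j\le h,\ \|\mathbf u\|\le j\},\qquad C_h=\Delta_h\setminus\{0\}.$$
The past cone of $v$ with horizon $h_p$ is $v+C_{h_p}$, and its future cone with horizon $h_f$ is $v-\Delta_{h_f}$. The present thus belongs to the future cone, as in the simulations of Goerg and Shalizi.

The *predictive states* are the distinct conditional laws of the future cone given the past cone, up to null sets. We call them *one-step states* when $h_f=0$, and *full states* when $h_p=h_f=\infty$.

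A field is *local with horizon $h$* if it is stationary in space and time, and the law of $X_v$ given all other sites at times $\le t$ depends only on $L^-_v=X_{v+C_h}$. Let $\mathcal M(q,h,m)$ be the class of such fields on $q$ letters with at most $m$ full states. We write
$$n_p=|C_h|,\qquad K=q^{n_p}.$$
For $d\ge1$ and $h\ge 1$ we have $n_p\ge3$. Logarithms are natural, and $D$ denotes Kullback–Leibler divergence.

### 2.2 Regret and Truncation

We observe the field on a box $B$, that is, a product of finite integer intervals. Let $W=\{v:v+\Delta_h\subset B\}$ and $N=|W|\ge1$. Order sites by time, and lexicographically within each time.

At each $v\in W$, a forecaster issues a distribution $\widehat Q_v$ based on the earlier sites of $B$. The minimax regret is
$$R(B)=\inf_{\widehat Q}\ \sup_{P\in\mathcal M(q,h,m)}\ \sum_{v\in W}\mathbb E\,D\big(P(X_v\in\cdot\mid L^-_v)\,\big\|\,\widehat Q_v\big).$$
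Our bounds depend on $B$ only through $N$. The lower bounds also cover forecasters that see only earlier frames.

Let $e(h)$ be the excess expected log-loss of the best forecast of $X_0$ from all sites at times $-h,\dots,-1$, relative to the best forecast from all negative times. Any forecast from a cone of horizon $h$ loses at least $e(h)$.

The following benchmark is known; see Section 5.1.

**Proposition 2.1 (Time series).** *If $d=0$, then for every $h$,*
$$R(B)\le(mq+1)\log m+mq\log(N+1).$$
*Every stationary time series on $q$ letters with at most $m$ full states has $e(h)\le(\log m)/(h+1)$.*

From now on, $d\ge1$.

## 3 Fields Whose Cones Are Independent of the Future

### 3.1 Balanced Rules

For finite $h\ge1$, the set $\Delta_h$ has three *keys*. These are the apex $0$ and the two corners $a_h^\pm=(\pm h\mathbf 1,-h)$, where $\mathbf 1=(1,\dots,1)$.

Let $(\mathcal X,\mu)$ be a standard Borel probability space. *White noise* means the IID field with marginal $\mu$, and $\mathbb E_0$ denotes its expectation.

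**Definition 3.1 (Balanced rule).** Take a finite or infinite sequence $1\le h_1<h_2<\cdots$ and uniformly bounded measurable functions $\psi^j\ge-1$ on $\mathcal X^{\Delta_{h_j}}$. A *term* $\alpha$ is a translate $\psi_\alpha$ of some $\psi^j$. Its domain is $\operatorname{dom}\alpha=v+\Delta_{h_j}$, and its keys are translated along with it. The family is a *balanced rule* if:

- (i) integrating $\psi^j$ against $\mu$ in any one of its three keys gives zero;
- (ii) two distinct terms with the same apex, the same $+$ corner, or the same $-$ corner have product zero.

Its transition density is $p(x_0\mid\text{past})=1+\sum_j\psi^j$.

Condition (ii) is vacuous when there is only one function. Only Theorem 4.4 uses more than one.

For a finite set $G$ of terms, write $\psi_G=\prod_{\alpha\in G}\psi_\alpha$, and let $\operatorname{dom}G$ be the union of their domains. A linear form on $\mathbb R^{d+1}$ *exposes* a type of key if that key is its unique maximizer on every $\Delta_h$.

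**Lemma 3.2 (Exposed keys).** *Let $G\neq\emptyset$, and let $\phi$ be a bounded function of the sites in a finite set $A$. Suppose $\mathbb E_0[\phi\psi_G]\ne0$.*

*(a) If $\lambda$ exposes a type of key, every maximizer of $\lambda$ on $\operatorname{dom}G$ is a key of that type and lies in $A$.*

*(b) If the spatial coefficients of $\lambda$ are all $\ge0$ or all $\le0$, then $\max_{\operatorname{dom}G}\lambda\le\max_A\lambda$.*

**Theorem 3.3 (Independence of the future).** *For every balanced rule there is a stationary field with these properties.*

*(a) On every box $B$, its density with respect to white noise is $\prod_{\operatorname{dom}\alpha\subset B}(1+\psi_\alpha)$.*

*(b) Given all other sites at times $\le t$, the value at $v=(\mathbf r,t)$ has density $p(\cdot\mid X_{v+C_\infty})$.*

*(c) The infinite cone $X_{v+\Delta_\infty}$, apex included, is independent of the entire field at times $>t$.*

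*Consequently, for every $h_p\ge\sup_jh_j$ and every $0\le h_f\le\infty$, the predictive states are exactly the one-step states.*

By (c), these fields are mixing in time. If the present is instead assigned to the past cone, as in Shalizi (2003), each of them has a single state.

### 3.2 Balanced Tables

Let $q=mb$ with $m\ge2$, and let $\mu$ be uniform on $\mathcal X=\mathbb Z_m\times\{1,\dots,b\}$. Write a letter as $x=(c(x),\beta(x))$, and call $c(x)$ its *class*. For $0<\varepsilon<1$ and $i\in\mathbb Z_m$, let $Q_i$ have $\mu$-density
$$f_i(x)=1-\varepsilon+\varepsilon m\,\mathbf 1\{c(x)=i\}.$$
These distributions average to $\mu$. The number $J_\varepsilon=D(Q_i\|\mu)$ tends to $\log m$ as $\varepsilon\to1$.

A table $\theta:\mathcal X^{C_h}\to\mathbb Z_m$ is *balanced* if it takes each value $b$ times whenever one corner varies and all other entries are fixed. Then $\psi=f_{\theta(\ell)}(x_0)-1$ is a balanced rule. By Theorem 3.3 it defines a field $P_\theta\in\mathcal M(q,h,m)$.

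The simplest examples are *masked* tables. Let $\ell_\pm$ be the corner entries of $\ell$. Let $z(\ell)$ be $\ell$ with the classes of both corners erased, so that $z$ takes $K'=K/m^2$ values. For an arbitrary $\mathbb Z_m$-valued function $g$, set
$$\theta_g(\ell)=c(\ell_+)+c(\ell_-)+g(z(\ell)).$$
We call $P_{\theta_g}$ a *masked field*.

A lower bound must rule out the possibility that the field revisits a few cone configurations unusually often. The next lemma does this without any mixing estimate.

**Lemma 3.4 (Two cones).** *Let $\theta$ be balanced. Let $\zeta_v$ be either $L_v^-$ or $z(L_v^-)$, and let $K_*$ be its number of possible values. Under $P_\theta$, each $\zeta_v$ is uniform, and*
$$P(\zeta_v=\zeta_w)\le m/K_*\qquad(v\ne w).$$
*The counts $n_\zeta=\#\{v\in W:\zeta_v=\zeta\}$ satisfy*
$$\mathbb E\sum_\zeta n_\zeta^2\le N^2/K_*+7N.$$

### 3.3 Continuous Values

Number the letters $0,\dots,q-1$. Replace $X_v$ by $(X_v+U_v)/q$, where the $U_v$ are IID uniform on $[0,\frac12)$. This changes neither the states nor the lower bounds, because the letters are recoverable and the added noise can be simulated.

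With $\delta=1/(2q)$, the maximum-norm $\delta$-neighborhoods of past cones are precisely the $K=(2\delta)^{-n_p}$ letter configurations. For fixed $m$ and $\varepsilon$, the fields $P_\theta$ then satisfy Goerg and Shalizi's assumptions of conditional invariance, continuous histories, bounded conditional distributions and distinguishable states. Each state has probability $1/m$ at every site. Letting $q\to\infty$ corresponds to shrinking $\delta$.

The masking construction also realizes any $m$ distinct atomless distributions on $\mathbb R$ as the full states. Take $\mu$ to be their average, let $c$ cut $\mathbb R$ into $m$ sets of equal $\mu$-measure, and let $g$ be any measurable function of the non-corner entries. This includes the seven Gaussians in their simulation.

## 4 Limits

### 4.1 Forecasting

**Theorem 4.1 (Minimax regret).** *Let $d,h\ge1$ and $m\ge2$, and let $q$ be a multiple of $m$.*

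*(a) For every box,*
$$\tfrac12\min(N,K/m^3)\log m\ \le\ R(B)\ \le\ \min(N,K)\log m+mq\log(N+1).$$
*The upper bound holds even over all local fields with horizon $h$ and at most $m$ one-step states.*

*(b) For each $\varepsilon\in(0,1)$, every forecaster has regret at least*
$$NJ_\varepsilon\big(1-m^3N/(2K)\big)$$
*on some masked field. The constant forecast $\mu$ has regret $NJ_\varepsilon$ on all of them.*

*(c) Fix $m$ and $\varepsilon$, and let $q\to\infty$ and $N/K\to\infty$. Every forecaster has regret at least $(1-o(1))K\log m$ on some $P_\theta$ with $\theta$ balanced.*

*In particular, suppose $m$ is fixed, $q\to\infty$, $N/K$ tends to $0$ or $\infty$, and $q\log(N+1)=o(\min(N,K))$. Then*
$$R(B)=(1+o(1))\min(N,K)\log m.$$

The horizon may vary arbitrarily in these limits. In that regime, knowing that there are $m$ full states is worth nothing, to first order, beyond knowing that there are $m$ one-step states.

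The contrast with Proposition 2.1 is already visible for two letters and two states. A time series has regret $O(\log(N+1))$, uniformly in $h$. A field with one space dimension can force regret proportional to $N$ until $N$ reaches order $2^{h^2+2h}$.

### 4.2 Recovering the States

As in Goerg and Shalizi, let $\mathbf A$ be the $N\times N$ binary matrix recording which sites of $W$ share a state. Take $m=2$, $q$ even and $0<\varepsilon\le\frac12$. Put
$$d_{\min}=D(Q_0\|Q_1)=\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}.$$
Let $\mathcal M_\varepsilon$ consist of the fields in $\mathcal M(q,h,2)$ whose one-step states are $Q_0$ and $Q_1$. It contains the masked fields.

**Theorem 4.2 (Exact recovery).**

*(a) If $\min(N,K)>44$, then for every estimator $\widehat{\mathbf A}$ there is a masked field on which*
$$P(\widehat{\mathbf A}=\mathbf A)\le\frac{16\,d_{\min}N/K+20}{\log(\min(N,K)/44)}.$$

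*(b) There is a constant $C=C(d,h)$ such that, if $N\ge CK\log K/d_{\min}$, a majority vote gives $P(\widehat{\mathbf A}\ne\mathbf A)\le2/K$ throughout $\mathcal M_\varepsilon$.*

For a fixed cone and $q\to\infty$, the sample size for exact recovery therefore has order $K\log K/d_{\min}$. A sampling assumption on neighborhoods, as in the LICORS theorem, cannot be replaced by one saying only that each state is visited often.

Even detecting that there is more than one state takes many observations.

**Proposition 4.3 (Detection).** *For any $m\ge2$, draw $g$ uniformly and then draw $X_B$ from the masked field. The resulting law is within total variation distance $m^2N^2/(2K)$ of white noise.*

### 4.3 Truncating the Past

So far the correct horizon has been finite and known. In practice it is chosen by truncation, and a small number of states gives no control over the resulting error.

**Theorem 4.4 (No rate of truncation).** *Let $d\ge1$ and $0<\varepsilon<1$, and let $\rho_h\to0$ be any positive sequence. There is a stationary binary field with exactly three full states such that*
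$$e(h)\ge\rho_h\quad\text{for all sufficiently large }h.$$
*Its one-step probabilities are $(1-\varepsilon)/2$, $1/2$ and $(1+\varepsilon)/2$.*

This is a statement about one fixed field. It applies even to a forecaster that knows the law and sees $h$ frames of infinite spatial extent.

## 5 Discussion

### 5.1 Related Work

Light-cone predictive states were developed by Shalizi (2003). Estimators for continuous fields, and guarantees for them, appear in Goerg and Shalizi (2012, 2013) and Montañez and Shalizi (2015). We know of no earlier minimax lower bounds for fields with a prescribed number of full states.

Proposition 2.1 combines the recursive structure of time-series states (Shalizi and Crutchfield, 2001) with standard coding arguments. Closely related bounds are given by Sharan et al. (2018) and Han, Jiang and Wu (2024). Wieck-Sosa and Shalizi (2026) obtain convergence rates for time series with low-dimensional predictive states.

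Our construction builds on two lines of work.

- Mairesse and Marcovici (2014) impose the two balance conditions on two-neighbor probabilistic cellular automata. Their Lemma 4.7 shows that a single site is independent of all later rows. Casse and Marcovici (2017) study related independence properties with memory two.
- Salo (2020) studies deterministic rules that are permutive in their corners. He constructs measures that are uniform on the legal patterns of convex sets, and notes that arbitrary functions of the other coordinates can be inserted. Theorem 3.3(a) is a noisy analogue of his result, and arguing at an extreme point is the same idea.

A cellular automaton with a single local state also appears in Rupe and Crutchfield (2022).

The structural additions here are independence of the whole infinite cone from the future, the two-cone lemma, and rules with infinitely many scales. The statistical consequences use standard tools, namely Bayes mixtures, Fano's inequality and change of measure (Cover and Thomas, 2006).

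### 5.2 Conclusion

In time series, few full states imply few parameters. In fields, the worst-case cost of learning is set by the number of cone configurations, however far into the future the states look. Faster guarantees for LICORS and its successors must therefore assume more, for example regularity of the map from cones to states.

Our leading constant is sharp only as $q\to\infty$ and away from $N\asymp K$. For a fixed alphabet, the leading terms in Theorem 4.1(a) differ by a factor of up to $2m^3$. We also leave open whether two states suffice in Theorem 4.4.

## Supplementary Material: Proofs

We use two elementary facts.

**Add-one coding.** On any string of $n$ letters, the log-loss of Laplace's add-one rule exceeds that of any fixed distribution by at most $\log\binom{n+q-1}{q-1}\le q\log(n+1)$.

**Optional skipping.** In a local field, consider the letters at the successive sites of $W$ where $L_v^-=\ell$. They form an IID sequence from the one-step law of $\ell$, once padded with independent draws when the occurrences run out. This holds because earlier sites decide whether $v$ is an occurrence.

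### Proof of Proposition 2.1

By Bayes' rule, the next full state is a function of the current state and the current letter. There are at most $m^{mq+1}$ choices of transition function and initial state. Mix uniformly over these, and use the add-one rule within each state. This gives the regret bound.

The sequence $e(h)$ is non-increasing. By the chain rule,
$$\sum_{j=0}^{h}e(j)=I(X_0,\dots,X_h;\ \text{past})\le\log m.$$
Hence $e(h)\le(\log m)/(h+1)$. ∎

### Proof of Lemma 3.2

(a) Let $y$ maximize $\lambda$ on $\operatorname{dom}G$. Whenever the domain of a term of $G$ contains $y$, the site $y$ is that term's key of the exposed type.

If two terms contain $y$, then $\psi_G=0$ by (ii). So exactly one does. If $y\notin A$, integrating over $x_y$ gives zero by (i). Hence $y\in A$.

(b) Write $\lambda(\mathbf u,s)=\langle\xi,\mathbf u\rangle+\gamma s$. Suppose first that all $\xi_i>0$, and put $|\xi|=\sum_i|\xi_i|$. On the row $s=-j$ of $\Delta_h$,
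$$\lambda\le(|\xi|-\gamma)j,\quad\text{with equality only at }\mathbf u=j\mathbf 1. \tag{1}$$
So $\lambda$ exposes the $+$ corner if $\gamma<|\xi|$, and the apex if $\gamma>|\xi|$. If all $\xi_i<0$, the same holds with the $-$ corner.

Every form allowed in (b) is a limit of these exposing forms. Since $A$ and $\operatorname{dom}G$ are finite, the inequality given by (a) passes to the limit. ∎

### Proof of Theorem 3.3

**Existence and (a).** For a finite set $F$ of terms, put
$$\Pi_F=\prod_{\alpha\in F}(1+\psi_\alpha)=\sum_{G\subset F}\psi_G\ \ge0.$$
Lemma 3.2(a), with $A=\emptyset$ and $\lambda=s$, gives $\mathbb E_0\psi_G=0$ for $G\neq\emptyset$. So $\Pi_F$ is a probability density.

Let $F(B)$ be the finite set of terms whose domains lie in the box $B$, and let $\phi$ depend only on $B$. Apply Lemma 3.2(b) to the forms $\pm s$ and $\pm u_i$. It shows that $\mathbb E_0[\phi\psi_G]=0$ unless $G\subset F(B)$.

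Hence the densities $\Pi_{F(B)}$ are consistent as $B$ grows. They are also translation invariant. Kolmogorov's theorem gives the required stationary field.

**(b).** Take a box $B\ni v$ whose last row is at time $t$. In $\Pi_{F(B)}$, the variable $x_v$ appears only in terms with apex $v$. By (ii), the product of their factors is
$$1+\sum_{j:\,v+\Delta_{h_j}\subset B}\psi_v^j, \tag{2}$$
where $\psi^j_v$ is the translate of $\psi^j$ with apex $v$. This integrates to one in $x_v$, so it is the conditional density of $X_v$ given the rest of $B$.

As $B$ increases to the half-space of times $\le t$, expression (2) converges boundedly to $p$. Martingale convergence proves (b).

**(c).** Take $v=0$. Let $\phi^-$ be a bounded function of a finite set $A^-\subset\Delta_\infty$. Let $\phi^+$ be a bounded function of finitely many sites at times $\ge1$. For a box $B$ containing all these sites,
$$\mathbb E[\phi^-\phi^+]=\sum_{G\subset F(B)}\mathbb E_0[\phi^-\phi^+\psi_G].$$
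Fix a non-zero summand. Split $G=G'\cup G''$, where $G''$ consists of the terms whose domains lie at times $\ge1$. Every term of $G'$ has both corners at a time $\le0$.

Suppose $G'\ne\emptyset$. Apply Lemma 3.2(a) to $G'$, with $\phi=\phi^-\phi^+\psi_{G''}$ and
$$\lambda_\eta=s+u_i+\eta\sum_ku_k,\qquad\eta>0.$$
By (1), this form exposes the $+$ corner. Its maximizer on $\operatorname{dom}G'$ is therefore at a time $\le0$, and is among the sites on which $\phi$ depends. The only such sites are in $A^-$.

Letting $\eta\to0$ gives
$$\max_{\operatorname{dom}G'}(s+u_i)\le\max_{A^-}(s+u_i)\le0.$$
The $-$ corner gives the same bound for $s-u_i$. These bounds hold for every $i$, so $\operatorname{dom}G'\subset\Delta_\infty$.

Let $F^-$ be the terms of $F(B)$ with domain in $\Delta_\infty$, and let $F^+$ be those with domain at times $\ge1$. We have shown that only subsets of $F^-\cup F^+$ contribute. The two regions are disjoint, so
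$$\mathbb E[\phi^-\phi^+]=\mathbb E_0[\phi^-\Pi_{F^-}]\ \mathbb E_0[\phi^+\Pi_{F^+}].$$
Setting $\phi^+=1$, and then $\phi^-=1$, identifies the factors as $\mathbb E\phi^-$ and $\mathbb E\phi^+$. This proves (c).

**States.** The future cone consists of $X_v$ and sites at later times. By (b) and (c), its law given a past cone $\ell$ is the product of $p(\cdot\mid\ell)\mu$ and a law not depending on $\ell$. Two pasts are therefore equivalent exactly when their one-step laws agree. ∎

### Proof of Lemma 3.4

Write $C=C_h$ and $\Delta=\Delta_h$, and identify each term with its apex. By Theorem 3.3(a), any $h$ consecutive rows are white noise. In particular, $\zeta_v$ is uniform.

Let $v\neq w$, with $w$ at a time no later than $v$. Put $A=(v+C)\cup(w+C)$.

**Claim.** *The density of $X_A$ with respect to white noise is $1+\psi_w$ if $w\in v+C$, and is $1$ otherwise.*

If the two times are equal, $A$ lies in $h$ consecutive rows and the claim holds. Otherwise, choose $\gamma$ so that $\lambda=\sum_iu_i+\gamma s$ satisfies $\lambda(v)=\lambda(w)$.

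Suppose $G\ne\emptyset$ and $\mathbb E_0[\phi\psi_G]\ne0$ for some function $\phi$ of $A$. Lemma 3.2(b) gives
$$\max_G\lambda+\max_\Delta\lambda\le\max_A\lambda\le\lambda(v)+\max_\Delta\lambda.$$
The same holds for $-\lambda$. Thus $\lambda=\lambda(v)$ throughout $G$.

By (1), $\lambda$ exposes a corner if $\gamma<d$, and $-\lambda$ exposes a corner if $\gamma>-d$. At least one of these holds. Call that form $\lambda'$ and its corner $a$.

For each $y\in G$, the site $y+a$ maximizes $\lambda'$ on $\operatorname{dom}G$, so it lies in $A$. The only sites of $A$ with this value of $\lambda'$ are $v+a$ and $w+a$. Hence $G\subset\{v,w\}$.

Finally, the form $s$ exposes the apex, so the latest element of $G$ lies in $A$. Since $v\notin A$, we must have $G=\{w\}$ and $w\in v+C$. In that case $\psi_w$ is itself a function of $A$. This proves the claim.

**Collisions.** The event $\zeta_v=\zeta_w$ equates coordinates at $v+y$ with the corresponding coordinates at $w+y$. Translation by $w-v$ has no cycles, so these equations link the variables along disjoint paths. Under white noise, the event therefore has probability exactly $1/K_*$.

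Since $1+\psi_w\le m$, its probability under $P_\theta$ is at most $m/K_*$. It is exactly $1/K_*$ unless one site lies in the other's past cone, and there are at most $2Nn_p$ such ordered pairs. Thus
$$\mathbb E\sum_\zeta n_\zeta^2\le N+\frac{N^2}{K_*}+\frac{2Nn_pm}{K_*}.$$
Using $K_*\ge q^{n_p}/m^2$, $m\le q$ and $n_p\ge3$, we get $2n_pm/K_*\le2n_p2^{3-n_p}\le6$. ∎

### Proof of Theorem 4.1

**Upper bound.** For each of the $m^K$ tables assigning one of $m$ labels to each cone configuration, run the add-one rule separately within each label. Mix these forecasters uniformly.

The tables that agree with the true one on all observed configurations have total weight at least $m^{-\min(N,K)}$. Each of them loses at most $mq\log(N+1)$ against the true rule. Taking expectations gives the bound. Only the one-step states were used.

**Reduction for the lower bounds.** By Theorem 3.3(a), the density of $X_B$ under $P_\theta$ is
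$$\prod_{v\in W}f_{\theta(L_v^-)}(x_v). \tag{3}$$
Thus $X_{B\setminus W}$ is white noise, and the sites of $W$ are generated from it in order by the rule.

Reveal $X_{B\setminus W}$ to the forecaster in advance, which can only help. Under a prior on $\theta$, the posterior predictive distribution minimizes the average regret at each site. By the chain rule, its total regret is $I(\theta;X_B)$.

**(b), and the lower bound in (a).** Use masked tables with $g$ uniform, and write $z_v=z(L_v^-)$.

Suppose $z_v$ has not occurred at an earlier site of $W$. By (3), the likelihood so far does not involve $g(z_v)$, whose posterior is therefore uniform. The optimal forecast is $\mu$, and its regret at $v$ is $J_\varepsilon$.

By Lemma 3.4, this happens at the $k$th site with probability at least $1-(k-1)m^3/K$. For any $n\le N$, the first $n$ sites therefore contribute at least
$$nJ_\varepsilon\big(1-m^3n/(2K)\big).$$
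Taking $n=N$ proves (b). Taking the integer $n=\min(N,K/m^3)$ and letting $\varepsilon\to1$ proves the lower bound in (a).

**(c): many balanced tables.** Classify the $b\times b$ matrices over $\mathbb Z_m$ by the histogram of each row and each column. There are at most $(b+1)^{2bm}$ classes. Some class $\mathcal C$ therefore has
$$|\mathcal C|\ge m^{b^2}(b+1)^{-2bm}.$$

For each configuration $y$ of the non-corner entries, and each $i,i'\in\mathbb Z_m$, draw $\Gamma^{y,i,i'}$ independently and uniformly from $\mathcal C$. For a cone with non-corner entries $y$ and corners $\ell_+=(i,\beta)$, $\ell_-=(i',\beta')$, set
$$\theta(\ell)=i+i'+\Gamma^{y,i,i'}(\beta,\beta').$$

This table is balanced. Fix $y,i',\beta'$. As $\beta$ varies, the entries $\Gamma^{y,i,i'}(\beta,\beta')$ have a histogram that does not depend on $i$. Summing its $m$ cyclic shifts gives each value exactly $b$ times. The other corner is handled in the same way.

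There are $K/b^2$ independent matrices, and $\theta$ determines them. Since $b+1\le q$,
$$H(\theta)\ge K\left(\log m-\frac{2m^2\log q}{q}\right). \tag{4}$$

**(c): the data determine most entries.** Lemma 3.4 gives $\mathbb En_\ell=N/K$ and $\sum_\ell\operatorname{Var}n_\ell\le7N$. By Chebyshev's inequality,
$$\frac1K\sum_\ell P\big(n_\ell<N/(2K)\big)\le\frac{28K}{N}.$$

Estimate $\theta(\ell)$ by the most frequent class among the letters at the first $n_0=\lfloor N/(2K)\rfloor$ occurrences of $\ell$. The probability of the correct class exceeds that of each other class by $\varepsilon$. By optional skipping and Hoeffding's inequality, the error probability averaged over $\ell$ satisfies
$$\bar e\le 28K/N+me^{-n_0\varepsilon^2/2}=o(1).$$

Let $H_2$ be the binary entropy. Subadditivity, Fano's inequality and concavity give
$$H(\theta\mid X_B)\le K\big(H_2(\bar e)+\bar e\log m\big)=o(K).$$
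Together with (4), this gives $I(\theta;X_B)\ge(1-o(1))K\log m$, proving (c).

The final assertion follows from the upper bound and (c) when $N/K\to\infty$. When $N/K\to0$, use the upper bound and (b) with $\varepsilon\to1$. ∎

### Proof of Theorem 4.2

Put $\omega=\log\frac{1+\varepsilon}{1-\varepsilon}$. For $\varepsilon\le\frac12$ we have $\omega\le2.2\,\varepsilon$. Hence
$$\omega^2\le3d_{\min},\qquad d_{\min}\le2.2\,\varepsilon^2\le0.55.$$

**(a).** Draw $g$ uniformly, and draw $X_B$ from its masked field. Independently, draw a uniform site $V\in W$, and put $Z=z(L_V^-)$.

Write $g^z$ for $g$ with its value at $z$ flipped. Let $P$ be the law of $(g,X_B,V)$, and let $P'$ be the law of $(g^Z,X_B,V)$. By Lemma 3.4,
$$\nu:=\frac1N\,\mathbb E\sum_zn_z^2\le\frac{4N}K+7.$$

*The two laws are close.* By (3), the log-likelihood ratio of $g$ against $g^z$ is
$$\Lambda_z=\omega\sum_{v\in W:\,z_v=z}\sigma_v,$$
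where $\sigma_v=1$ if $c(X_v)=\theta_g(L_v^-)$, and $\sigma_v=-1$ otherwise.

Given $g$ and the earlier sites, $\sigma_v$ has mean $\varepsilon$. Therefore $\Lambda_z=d_{\min}n_z+M_z$, where $M_z$ is a sum of martingale differences and $\sum_z\mathbb EM_z^2\le\omega^2N$.

The map $(g,X_B,V)\mapsto(g^Z,X_B,V)$ is an involution, and the prior is uniform. Hence $D(P\|P')=\mathbb E\Lambda_Z$. By Cauchy–Schwarz,
$$D(P\|P')=\frac1N\,\mathbb E\sum_zn_z\Lambda_z\le d_{\min}\nu+\omega\sqrt\nu\le2d_{\min}\nu+1.$$

*Success is unlikely under $P'$.* Let $S$ be the event that $\widehat{\mathbf A}(X_B)$ equals the matrix determined by $g$ and $X_B$.

Two binary labelings of $W$ give the same matrix only if they are equal or complementary. So for distinct observed values $z,z'$, the functions $g^z$ and $g^{z'}$ give the same matrix only if no other value is observed. Given $g$ and $X_B$, at most two observed values $z$ can therefore make $\widehat{\mathbf A}$ correct for $g^z$. It follows that
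$$P'(S)\le\frac2N\,\mathbb E\max_zn_z\le2\sqrt{\nu/N}\le\sqrt{\frac{44}{\min(N,K)}}.$$

Data processing gives $P(S)\log(1/P'(S))\le D(P\|P')+\log2$. Consequently
$$P(S)\le\frac{4d_{\min}\nu+4}{\log(\min(N,K)/44)}\le\frac{16\,d_{\min}N/K+20}{\log(\min(N,K)/44)}.$$
Some $g$ has success probability no greater than this average. For a randomized estimator, condition on its random seed.

**(b).** Label each configuration by the majority class at its first $n_0=\lceil4\varepsilon^{-2}\log K\rceil$ occurrences. By optional skipping, Hoeffding's inequality and a union bound, the probability that some completed vote is wrong is at most $1/K$. It remains to show that all votes are completed.

Given earlier sites, each letter has conditional law at least $(1-\varepsilon)\mu\ge\mu/2$. We may therefore generate $X_B$ in order as follows. At each site, toss an independent fair coin. On heads use a fresh uniform letter, and on tails use the residual law.

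Restricting to one residue class modulo $2h+1$ in space and modulo $h$ in time, we find at least $N/(h(2h+1)^d)$ sites of $W$ with disjoint past cones. Each such cone, independently, consists of fresh letters and equals $\ell$ with probability $2^{-n_p}/K$.

Take $C=36\cdot2^{n_p}h(2h+1)^d$. Then $n_\ell$ dominates a binomial variable with mean at least $16\varepsilon^{-2}\log K\ge2n_0$. Chernoff's bound gives $P(n_\ell<n_0)\le K^{-2}$. A union bound over $\ell$ adds at most $1/K$ to the error. ∎

### Proof of Proposition 4.3

If the values $z_v$, $v\in W$, are all distinct, the average of (3) over $g$ is exactly one. The mixture and white noise therefore have the same density on this event.

Under white noise, the complement has probability at most $\binom N2/K'\le m^2N^2/(2K)$. This bounds the total variation distance. ∎

### Proof of Theorem 4.4

Let $\mathcal X=\{+1,-1\}$ with uniform $\mu$. Choose integers $h_1<h_2<\cdots$ with $h_j>j$; their growth is fixed below. Let $w_j$ be the word consisting of $j-1$ pluses followed by a minus. No $w_j$ is a prefix of another.

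Let $\mathbf e$ be the first spatial unit vector. For $k=1,\dots,j$, consider the three lists of sites
$$(\mathbf 0,-k),\qquad a^+_{h_j}-k\mathbf e,\qquad a^-_{h_j}+k\mathbf e.$$
They are disjoint, lie in $C_{h_j}$, and contain no key of $\Delta_{h_j}$. Let $E_j$ be the event that each list spells $w_j$. Define
$$\psi^j=\varepsilon\,x_0\,x_{a^+_{h_j}}\,x_{a^-_{h_j}}\,\mathbf 1_{E_j}.$$

**The rule is balanced.** Condition (i) holds because $\psi^j$ is odd in each key. For (ii), two distinct terms sharing a key of the same type have different indices $j\neq j'$. They read the same run of sites starting next to that key. The run cannot begin with both $w_j$ and $w_{j'}$, so their product vanishes.

**There are three states.** The events $E_j$ are disjoint, so $p$ is always one of $1$, $1+\varepsilon x_0$ and $1-\varepsilon x_0$.

By Theorem 3.3(b), every pattern on $n$ sites has probability at least $((1-\varepsilon)/2)^n$. The two biased laws occur on $E_1$. The unbiased law occurs whenever $X_{(\mathbf 0,-1)}=-1$ and $E_1$ fails. All three thus have positive probability, and Theorem 3.3 gives exactly three full states. Also
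$$P(E_j)\ge\big((1-\varepsilon)/2\big)^{3j},$$
whatever the choice of horizons.

**The cost of truncation.** Apply (2) to the boxes $[-r,r]^d\times[-h,0]$, and let $r\to\infty$. The conditional density of $X_0$ given the previous $h$ frames is
$$1+\sum_{j:\,h_j\le h}\psi^j.$$
This agrees with $p$ except on the events $E_j$ with $h_j>h$. On those events it is uniform, while $p$ has bias $\pm\varepsilon$.

Let $J>0$ be the divergence of a coin with that bias from a fair coin. Then
$$e(h)=J\sum_{j:\,h_j>h}P(E_j).$$
Now choose each $h_j$ so large that
$$\sup_{h\ge h_j}\rho_h\le J\big((1-\varepsilon)/2\big)^{3(j+1)}.$$
For $h_j\le h<h_{j+1}$, we obtain $e(h)\ge JP(E_{j+1})\ge\rho_h$. This covers every $h\ge h_1$. ∎
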